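# Likelihood Ratio of Multilayer Neural Networks and Runs in the Sample

Claude

*Autonomous unpublished manuscript*

#### Abstract

This paper gives a short proof of Fukumizu's $\log n$ lower bound on the likelihood ratio of unidentifiable regression models, which include multilayer perceptrons with two redundant hidden units. When the true function is raised by one, each observation gains a fixed amount of log likelihood with a probability bounded away from zero. The sample, sorted by its inputs, therefore contains a run of such observations whose length is of order $\log n$, and the model can raise the function on this run alone. The proof needs no normal approximation, Taylor expansion, or consistency of estimators. It removes most of the original assumptions, and it yields the bound with probability one.

## 1 Introduction

This paper is concerned with the growth of the likelihood ratio when a regression model is larger than the true function requires. In a regular model, the maximized log likelihood ratio stays bounded in probability as the sample size $n$ increases. This can fail if the true parameter is unidentifiable. Hartigan ([1]) showed that the ratio diverges for normal mixtures, by finding many nearly independent directions in which the model can fit the noise.

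A neural network with redundant hidden units is another such model. Hagiwara, Kuno and Usui ([2]; see also [3]) obtained a lower bound of order $\log n$ for the squared loss. Fukumizu ([4], Theorem 4 and Corollary 1) proved this bound for general noise, including binary output. His theorem covers models whose score functions approximate those of perturbations on an interval, and in particular multilayer perceptrons with two redundant units. His proof takes about $n^\gamma$ disjoint intervals and applies a Berry–Esseen inequality in growing dimension to their scores. It then establishes consistency of the maximum likelihood estimator, and a quadratic expansion of the likelihood, uniformly over the corresponding submodels.

We keep the idea of [4] of perturbing the true function on an interval, but we use a perturbation of fixed height on an interval that contains only about $\log n$ observations. The problem then reduces to finding a run of heads in a sequence of coin tosses. That the longest run has logarithmic length is classical (Erdős and Rényi [5]). We need only the standard argument by disjoint blocks, which is written out below. Section 3 proves a general lower bound in this way, and Section 4 deduces the theorem of [4] and its corollary.

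## 2 Regression Models and Neural Networks

### 2.1 Preliminaries

Let $Q$ be a probability on $\mathbb R$ without atoms, for example one with a density. Let $r(y|u)$, $u\in\mathbb R$, be probability densities on a measure space $(\mathcal Y,\mathcal B_y,\mu_y)$, and write $P_u=r(\cdot|u)\mu_y$. The true function $\varphi_0:\mathbb R\to\mathbb R$ is measurable and bounded, say $|\varphi_0|\le B$. The observations $(X_1,Y_1),(X_2,Y_2),\dots$ are i.i.d., where $X_i$ has the law $Q$ and, given $X_i$, the output $Y_i$ has the law $P_{\varphi_0(X_i)}$. The likelihood ratio of a function $\varphi$ is

$$
L_n(\varphi)=\sum_{i=1}^n\log\frac{r(Y_i|\varphi(X_i))}{r(Y_i|\varphi_0(X_i))}. \tag{1}
$$

The denominators are positive with probability one. The indicator function of a set $I$ is denoted by $\chi_I$. We make the following assumptions.

**[Conditions on noise model (NM)]**

1. For each $y$, the function $u\mapsto r(y|u)$ is continuous.
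2. The laws $P_u$ are pairwise different.
3. The laws $P_u$ have the same null sets.

All three follow from the hypotheses of [4]. The first two are contained in its conditions [NM1]-1 and [NM1]-2. Its condition [NM2]-1 makes $\log r(y|u)$ integrable under every $P_\xi$. Hence $r(y|u)>0$ holds $P_\xi$-almost surely for all $u$ and $\xi$, which gives the third.

### 2.2 Multilayer perceptrons

The multilayer perceptron with $H$ hidden units is the family

$$
\varphi(x;\theta)=\sum_{h=1}^H b_h\tanh(a_hx+c_h)+d,\qquad \theta=(a,b,c,d)\in\mathbb R^{3H+1}. \tag{2}
$$

If $\varphi_0$ has this form with $K<H$ hidden units, then $H-K$ units are redundant and the true parameter is unidentifiable.

## 3 Lower Bound by Runs

For $u\in\mathbb R$ and $\kappa\ge0$, let

$$
A(u,\kappa)=\{y\in\mathcal Y\mid r(y|u+1)>e^{\kappa}\,r(y|u)\}. \tag{3}
$$

This is the set of outputs that gain more than $\kappa$ in log likelihood when $u$ is raised by one.

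**Lemma 1.** *Under [NM], there is $\kappa\in(0,1)$ such that $P_u(A(u,\kappa))\ge\kappa$ for all $u\in[-B,B]$.*

*Proof.* Otherwise, by compactness, there are sequences $\kappa_j\to0$ and $u_j\to u$ with $P_{u_j}(A(u_j,\kappa_j))\to0$. Put $A=A(u,0)$. By [NM]-1, each $y\in A$ lies in $A(u_j,\kappa_j)$ for all large $j$, and $r(y|u_j)\to r(y|u)$. Fatou's lemma gives $P_u(A)=0$, so $P_{u+1}(A)=0$ by [NM]-3. Since $r(y|u+1)>0$ on $A$, we get $\mu_y(A)=0$. Thus $r(y|u+1)\le r(y|u)$ almost everywhere. Both sides integrate to one, so $P_{u+1}=P_u$, contrary to [NM]-2. ∎

**Theorem 1.** *Assume [NM]. Let $\mathcal F$ be a family of measurable real functions such that, for every compact interval $I$, some sequence in $\mathcal F$ converges $Q$-almost everywhere to $\varphi_0+\chi_I$. Then there is $\delta>0$, depending only on $r$ and $B$, such that with probability one*

$$
\sup_{\varphi\in\mathcal F}L_n(\varphi)\ge\delta\log n\qquad\text{for all sufficiently large } n. \tag{4}
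$$

*In particular, the probability of the inequality in (4) tends to one as $n\to\infty$.*

*Proof.* Put

$$
\lambda_i=\log\frac{r(Y_i|\varphi_0(X_i)+1)}{r(Y_i|\varphi_0(X_i))}.
$$

For each compact interval $I$ with rational endpoints, fix a sequence $\varphi_{I,j}\in\mathcal F$ as in the hypothesis. There are countably many such intervals. Hence, with probability one, $\varphi_{I,j}(X_i)\to\varphi_0(X_i)+\chi_I(X_i)$ for all $I$ and $i$ simultaneously. Letting $j\to\infty$ with the sample fixed, we obtain from [NM]-1

$$
\sup_{\varphi\in\mathcal F}L_n(\varphi)\ \ge\ \lim_{j\to\infty}L_n(\varphi_{I,j})\ =\sum_{i\le n,\ X_i\in I}\lambda_i \tag{5}
$$

for all $n$ and all these intervals.

Take $\kappa$ from Lemma 1, and for $n\ge2$ set

$$
k=\left\lceil\frac{\log n}{2\log(1/\kappa)}\right\rceil,\qquad\text{so that}\quad \kappa^k\ge\frac{\kappa}{\sqrt n}.
$$

Condition on $X_1,\dots,X_n$, which are almost surely distinct. Sort the observations by their inputs, and form $\lfloor n/k\rfloor$ disjoint blocks of $k$ consecutive observations. Call a block *good* if $\lambda_i>\kappa$ for all its members. The events $\{\lambda_i>\kappa\}$ are conditionally independent, and by Lemma 1 each has conditional probability at least $\kappa$. Therefore, conditionally and hence also unconditionally,

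$$
\operatorname{Prob}(\text{no block is good})\le(1-\kappa^k)^{\lfloor n/k\rfloor}\le\exp\left(-\frac{\kappa}{\sqrt n}\left\lfloor\frac nk\right\rfloor\right). \tag{6}
$$

Since $k=O(\log n)$, the right-hand side is summable in $n$. By the Borel–Cantelli lemma, with probability one there is a good block for every large $n$.

Because the inputs are distinct, some compact interval $I$ with rational endpoints contains the inputs of this block and no other input among $X_1,\dots,X_n$. For this $I$, the sum in (5) exceeds $\kappa k$. This proves (4) with $\delta=\kappa/(2\log(1/\kappa))$. ∎

**Remark.** The proof uses only a fixed countable subfamily of $\mathcal F$. If the supremum over all of $\mathcal F$ is not measurable, the assertions hold for inner probability.

## 4 Likelihood Ratio of Locally Conic Models and Multilayer Perceptrons

We now turn to the setting of Theorem 4 in [4]. Suppose that the score $\ell(y|u)=\partial\log r(y|u)/\partial u$ exists, and that the Fisher information $G(u)=\int\ell(y|u)^2\,dP_u(y)$ is positive, finite and continuous. This is condition [NM1]-3 of [4]. For a compact interval $I$, define

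$$
M(I)=\int_I G(\varphi_0(x))\,dQ(x),\qquad u_I(x,y)=\frac{\ell(y|\varphi_0(x))\,\chi_I(x)}{\sqrt{M(I)}}, \tag{7}
$$

the latter when $M(I)>0$. The value $M(I)$ is finite because $\varphi_0$ is bounded. We write $\|\cdot\|$ for the $L^2$ norm under the law of $(X_1,Y_1)$.

**Theorem 2.** *Assume [NM] and the above condition on $G$. Let $\{w(x;\alpha)\mid\alpha\in A_0\}$ be a family of measurable functions, and put $v_\alpha(x,y)=\ell(y|\varphi_0(x))\,w(x;\alpha)$. Suppose that*

$$
\inf_{\alpha\in A_0}\|v_\alpha-u_I\|=0\qquad\text{for every compact interval } I \text{ with } M(I)>0. \tag{8}
$$

*Write $L_n(\alpha,\beta)=L_n(\varphi_0+\beta w(\cdot\,;\alpha))$ for $\alpha\in A_0$ and $\beta\in\mathbb R$. Then there is $\delta>0$ such that, with probability one, $\sup_{\alpha,\beta}L_n(\alpha,\beta)\ge\delta\log n$ for all large $n$. In particular,*

$$
\lim_{n\to\infty}\operatorname{Prob}\left(\frac{\sup_{\alpha,\beta}L_n(\alpha,\beta)}{\log n}\ge\delta\right)=1. \tag{9}
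$$

**Remark.** This contains Theorem 4 of [4], which asserts that the lower limit of the probability in (9) is positive. Condition (8) is hypothesis (iii) of that theorem. Its pointwise bounds (i) and (ii) on $w$, the normalization $\|v_\alpha\|=1$, and the conditions [NM3] are not needed. The conditions [NM2] enter only through their consequence [NM]-3.

The result for neural networks, which contains Corollary 1 of [4], is as follows.

**Corollary 1.** *Assume [NM]. Let the model be the multilayer perceptron (2), and let $\varphi_0$ be realized with $K\le H-2$ hidden units. Then there is $\delta>0$ such that, with probability one, $\sup_\theta L_n(\varphi(\cdot\,;\theta))\ge\delta\log n$ for all large $n$.*

*Proof of Theorem 2.* We check the hypothesis of Theorem 1. If $M(I)=0$, then $Q(I)=0$, and the constant sequence given by $\beta=0$ will do. If $M(I)>0$, use (8) to choose $\alpha_j$ with $\|v_{\alpha_j}-u_I\|^2\le2^{-j}$. Integrating over $y$, we have

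$$
\int G(\varphi_0(x))\sum_{j=1}^\infty\left(w(x;\alpha_j)-\frac{\chi_I(x)}{\sqrt{M(I)}}\right)^2dQ(x)=\sum_{j=1}^\infty\|v_{\alpha_j}-u_I\|^2\le1. \tag{10}
$$

Since $G>0$, the series under the integral converges $Q$-almost everywhere, so its terms tend to zero. With $\beta=\sqrt{M(I)}$, this says that $\varphi_0+\beta w(\cdot\,;\alpha_j)\to\varphi_0+\chi_I$ almost everywhere under $Q$. ∎

*Proof of Corollary 1.* The function $\varphi_0$ is bounded. For $I=[s,t]$, the functions

$$
\varphi_0(x)+\tfrac12\tanh(j(x-s))-\tfrac12\tanh(j(x-t)) \tag{11}
$$

need at most $K+2\le H$ hidden units. As $j\to\infty$, they converge to $\varphi_0(x)+\chi_I(x)$ for all $x\ne s,t$. Since $Q$ has no atoms, Theorem 1 applies. ∎

The approximation of an interval by two hidden units, as in (11), is taken from [4]. The saving over the proof given there has two sources. First, the limit in (5) is taken with the sample fixed, so the error of this approximation never has to be estimated. Second, the intervals of [4] contain about $n^{1-\gamma}$ observations each. On that scale the best height is small and depends on the data, and it has to be controlled on all the intervals at once. On a run, the height one suffices.

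The slopes in (11) are unbounded, as the model allows. For Gaussian noise and a suitable compact parameter set, Rynkiewicz ([6]) shows that the likelihood ratio converges in law. The present paper does not treat a single redundant unit, for which Theorems 2 and 3 of [4] give divergence without a rate.

## 5 Conclusion

The $\log n$ lower bound of the likelihood ratio has been derived from two facts: the model can approximate a unit shift of the true function on any interval, and the sample contains a run of logarithmic length on which this shift improves the fit. For multilayer perceptrons with two redundant hidden units, the bound holds almost surely for every continuous, identifiable noise model whose laws have common null sets.

## References

[1] Hartigan, J.A. (1985) A failure of likelihood asymptotics for normal mixtures. *Proc. Berkeley Conf. in Honor of Jerzy Neyman and Jack Kiefer*, vol. II, 807–810.

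[2] Hagiwara, K., Kuno, K. and Usui, S. (2000) On the problem in model selection of neural network regression in overrealizable scenario. *Proc. International Joint Conference on Neural Networks*.

[3] Hagiwara, K. (2002) On the problem in model selection of neural network regression in overrealizable scenario. *Neural Computation*, 14, 1979–2002.

[4] Fukumizu, K. (2001) Likelihood ratio of unidentifiable models and multilayer neural networks. Manuscript dated February 19, 2001. Journal version: *Annals of Statistics*, 31(3) (2003), 833–851. The numbering and comparisons in this paper refer to the manuscript.

[5] Erdős, P. and Rényi, A. (1970) On a new law of large numbers. *Journal d'Analyse Mathématique*, 23, 103–111.

[6] Rynkiewicz, J. (2010) Asymptotic law of likelihood ratio for multilayer perceptron models. arXiv:1011.6039.

[7] Karlin, S. and Dembo, A. (1992) Limit distributions of maximal segmental score among Markov-dependent partial sums. *Advances in Applied Probability*, 24, 113–140.

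[8] Wald, A. (1947) *Sequential Analysis*. John Wiley & Sons.

## A The value of the constant

This appendix is a complement and is not used above. It shows that, under the hypotheses of [4], every $\delta<1$ is admissible. The value one is suggested by the theory of maximal segmental sums ([7]), and the proof uses Wald's change of measure at a first passage time ([8]).

**Proposition 1.** *In addition to the assumptions of Theorem 1, suppose that*

$$
V=\sup_{|u|\le B}\int\left(\log\frac{r(y|u+1)}{r(y|u)}\right)^2dP_{u+1}(y)<\infty. \tag{12}
$$

*Then (4) holds with probability one for every $\delta\in(0,1)$.*

**Remark.** Condition [NM3]-4 of [4] bounds $\int\sup_{|u|\le B+1}\ell(y|u)^2\,dP_\xi(y)$ by a continuous function of $\xi$. It implies (12) by the mean value theorem.

*Proof.* The affinity $\int\sqrt{r(y|u)\,r(y|u+1)}\,d\mu_y$ is less than one by [NM]-2. It is continuous in $u$, because [NM]-1 and Scheffé's lemma make $u\mapsto\sqrt{r(\cdot|u)}$ continuous in $L^2(\mu_y)$. Let $\rho<1$ be its maximum on $[-B,B]$.

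Put $\eta=(1-\delta)/2$. Condition on the inputs and form blocks as before, now of length $k=\lceil(\log n)^{3/2}\rceil$. Fix a block, and label its members $1,\dots,k$ in increasing order of input. Put $u_i=\varphi_0(X_i)$ and $S_j=\lambda_1+\dots+\lambda_j$. The outputs of the block have the law $P=\prod_iP_{u_i}$, which we compare with $P'=\prod_iP_{u_i+1}$.

Let $E_j$ be the event that $j$ is the first index with $S_j\ge\delta\log n$ and that $S_j\le(\delta+\eta)\log n$. Let $E$ be the union of the disjoint events $E_1,\dots,E_k$. It occurs whenever $S_k\ge\delta\log n$ and all $\lambda_i\le\eta\log n$. Markov's inequality, applied to $e^{-S_k/2}$ and to each $\lambda_i^2$, gives

$$
P'(E^c)\le n^{\delta/2}\rho^k+\frac{kV}{(\eta\log n)^2}\le\frac12
$$

for large $n$, uniformly in the inputs. Since $E_j$ depends only on the first $j$ outputs,

$$
P'(E_j)=\int_{E_j}e^{S_j}\,dP\le n^{\delta+\eta}P(E_j).
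$$

Summing over $j$, we get $P(E)\ge\frac12n^{-\delta-\eta}$.

The blocks are conditionally independent, so the probability that $E$ fails in all of them is at most $\exp(-\frac12n^{-\delta-\eta}\lfloor n/k\rfloor)$. This is summable because $\delta+\eta<1$. Thus, with probability one, for every large $n$ some set of consecutive observations has $\sum\lambda_i\ge\delta\log n$, and (5) completes the proof. ∎
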